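# What Is a Reward Worth to an Imitator? Trading Demonstrations for Rewards in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of imitation learning usually assumes that rewards are never observed. For stochastic experts this is expensive: Foster, Block and Misra (2024) show that under dense rewards, even an interactive learner needs a number of demonstrations quadratic in the horizon. We ask what changes when the learner may also have some episodes graded.

For $n$ demonstrations, $m$ graded episodes and an expert in a class of $N$ policies, we determine the minimax regret up to absolute constants. With normalized returns it is independent of the horizon and has four regimes: $\sqrt{\log N/n}$, then $\log N/\sqrt{nm}$, then $\log N/(n\log(em/n))$, and finally $\sqrt{N/(nm)}$. Demonstrations and grades thus multiply until $m=n$, where the regret of behavior cloning has been squared. A plateau follows, on which $N$ times as many grades gain only a factor $\log N$. The upper bounds need no assumption on the dynamics, the reward function or the quality of the expert. The lower bounds hold for all interactive learners that output a policy in the class, and for unrestricted learners when $m\ge n$ or $N\ge n^2$. We also show that no reweighting of log-loss behavior cloning attains the second regime.

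## 1 Introduction

Behavior cloning (BC) fits a policy to an expert's trajectories by supervised learning. Foster et al. (2024) gave a sharp account of BC with the logarithmic loss. If returns lie in $[0,R]$ and the expert belongs to a class $\Pi$, then $n$ demonstrations give regret of order $R\log|\Pi|/n$ for deterministic experts and $R\sqrt{\log|\Pi|/n}$ for stochastic ones, whatever the horizon $H$. They also showed that the slow rate cannot be avoided by querying the expert online. Under dense rewards, where $R=H$, stochastic experts therefore cost $\Omega(H^2)$ demonstrations.

Their lower bound works by hiding the sign of the reward. A learner that does not know which direction is good must match the expert's action probabilities from both sides. In many applications this ignorance can be reduced at a price: a rater scores a robot trial, or a test suite checks a program. Language models are routinely cloned first and then fine-tuned on graded rollouts. The learner then has two budgets, and we ask:

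> *How many demonstrations is a reward observation worth, and when does it stop being a substitute for them?*

### 1.1 Background: Demonstrations and Grades

**Markov decision processes.** We consider episodic MDPs with countable state and action spaces, horizon $H$, and unknown dynamics and rewards. Returns $\sum_h r_h$ lie in $[0,R]$. A policy $\pi$ induces a law $\mathbb P^\pi$ on trajectories $o=(x_1,a_1,\dots,x_H,a_H)$ and has expected return $J(\pi)$. Write
$$p_\pi(o)=\prod_{h=1}^H\pi_h(a_h\mid x_h).$$
Then $\mathbb P^\pi(o)$ equals $p_\pi(o)$ times a factor that does not depend on $\pi$, so likelihood ratios can be computed without knowing the dynamics. The expert $\pi^\star$ may be stochastic and suboptimal. Unless stated otherwise, it belongs to a known class $\Pi$ with $|\Pi|\le N$. The regret of $\hat\pi$ is $J(\pi^\star)-J(\hat\pi)$.

**Feedback.** A *grade* for a trajectory is a random variable $Y\in[0,R]$ whose conditional mean is the return. Grades of different episodes are conditionally independent. The return itself is a grade, and so is a single unbiased pass/fail bit scaled by $R$. The learner may use the following resources in any adaptive order.

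- At most $n$ *expert episodes*, in which it sees an expert action at each state before acting. Following these actions produces an ordinary demonstration.
- At most $m$ *grades*. Each is spent either on an expert episode already observed, or on a fresh rollout of any policy. A fresh rollout is charged before its initial state is seen.

Our algorithms use only ordinary demonstrations. In our lower bounds, the learner knows the dynamics and sees all $H$ rewards of each graded episode.

**Minimax regret.** A learner is *proper* if it outputs a member of $\Pi$. Fix $H$ and $R$. Let $\mathfrak M(n,m,N)$ be the infimum of all $\varepsilon$ with the following property: for every class with $|\Pi|\le N$, some proper learner has regret at most $\varepsilon$ with probability $0.99$, for every MDP and every $\pi^\star\in\Pi$.

### 1.2 Contributions

Our main result determines this quantity.

**Theorem 1.1 (Minimax regret).** *Let $N\ge2$, $d=\log N$, $n\ge d$, $m\ge0$ and $H\ge1$. Up to absolute constants,*
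$$
\frac{\mathfrak M(n,m,N)}{R}\asymp
\begin{cases}
\sqrt{d/n}, & m\le d,\\[2pt]
d/\sqrt{nm}, & d\le m\le n,\\[2pt]
\dfrac{d}{n\log(em/n)}, & n\le m\le nN,\\[8pt]
\sqrt{N/(nm)}, & m\ge nN.
\end{cases}
$$
*If $m\ge n$ or $N\ge n^2$, the same holds for learners that may output any history-dependent policy.*

The case $m=0$ is the reward-free rate of Foster et al. (2024). The rest of the curve has three parts.

1. **Few grades: the budgets multiply.** For $m\le n$, cloning followed by one clipped importance-weighted optimization is optimal. It needs no interaction, because the graded episodes can be demonstrations. At $m=n$, stochastic experts are as easy as deterministic ones. In contrast, the best reweighting of log-loss BC achieves only $\min\{\sqrt{d/n},\,d/m\}$.

2. **More grades: a plateau.** Between $m=n$ and $m=nN$, further grades help only logarithmically, however the learner explores. One batch of rollouts from an averaged posterior is optimal.

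3. **Very many grades: the product returns.** Beyond $m=nN$, the regret again scales as $1/\sqrt{nm}$, with $\sqrt N$ in place of $\log N$. A knockout tournament attains this rate with no logarithmic loss.

For dense rewards and classes of bounded size, constant regret is achievable exactly when $n(m+1)\gtrsim H^2$. So $O(H)$ episodes of each kind suffice, whereas $\Omega(H^2)$ are needed if either budget is held constant.

The closest earlier result is that of Tiapkin et al. (2024). For tabular and linear MDPs, they show that $n$ demonstrations reduce the sample complexity of reinforcement learning to $\tilde O(\mathrm{poly}/(n\varepsilon^2))$ episodes, where the polynomial involves the horizon and the size of the MDP. Theorem 1.1 establishes a product law for arbitrary MDPs and policy classes, removes the horizon, proves it optimal, and locates the range in which it fails. Appendix A discusses other related work.

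### 1.3 Paper Organization

Section 2 treats $m\le n$ and Section 3 treats $m\ge n$. Section 4 discusses what remains open. All proofs are in the appendix.

**Notation.** We write $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ and abbreviate $D_{\mathsf H}^2(\pi,\pi')=D_{\mathsf H}^2(\mathbb P^\pi,\mathbb P^{\pi'})$. For demonstrations $o^1,\dots,o^n$, the log-likelihood is $\Lambda(\pi)=\sum_i\log p_\pi(o^i)$, and log-loss BC maximizes $\Lambda$ over $\Pi$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 2 Horizon-Independent Fine-Tuning with Few Grades

### 2.1 Clipped Fine-Tuning and Its Guarantee

Let $\pi_0$ be a reference policy, such as the output of BC on separate data. Define the symmetrized likelihood ratio
$$u_\pi(o)=\frac{p_\pi(o)-p_{\pi_0}(o)}{p_\pi(o)+p_{\pi_0}(o)}\in[-1,1],$$
with $0/0=0$. Let $[u]_\tau$ denote $u$ clipped to $[-\tau,\tau]$. Given demonstrations $o^1,\dots,o^n$ and graded trajectories $(\tilde o^j,Y^j)_{j\le m}$, we choose
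$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \left\{\frac{2}{m}\sum_{j=1}^m\frac{Y^j}{R}\,[u_\pi(\tilde o^j)]_\tau+\frac{16}{\tau n}\sum_{i=1}^n u_\pi(o^i)\right\}.\tag{1}
$$
The first term is a clipped policy-improvement objective in the style of PPO (Schulman et al., 2017), applied to whole trajectories. The second is a bounded imitation term.

**Theorem 2.1 (Regret decomposition for clipped fine-tuning).** *Let $\pi^\star$ be any policy, not necessarily in $\Pi$. Fix $\pi_0$ and $\tau\in(0,1]$. Suppose the graded trajectories are i.i.d. from $\pi^\star$, possibly as a fixed subset of the demonstrations, or i.i.d. from $\pi_0$. Let $\ell=\log(4N/\delta)$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$
J(\pi)-J(\hat\pi)\lesssim\frac R\tau\left(D_{\mathsf H}^2(\pi,\pi^\star)+D_{\mathsf H}^2(\pi_0,\pi^\star)+\frac\ell n\right)+\frac{R\tau\ell}{m}.
$$

The Hellinger distances appear *squared*, although the expert is stochastic. Taking $\pi=\pi^\star$ and $\tau\asymp\sqrt{m/n}$ gives the second regime.

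**Corollary 2.1.** *Let $\pi^\star\in\Pi$, $n\ge2$ and $1\le m\le n$. Obtain $\pi_0$ by log-loss BC on half of the demonstrations and apply (1) to the other half. With at most $m$ grades, this achieves, with probability at least $1-\delta$,*
$$J(\pi^\star)-J(\hat\pi)\lesssim \frac{R\log(N/\delta)}{\sqrt{nm}}.$$

### 2.2 Optimality and Consequences for Interaction

A learner could query the expert on its own states, choose which demonstrations to have graded, or adapt its rollouts to earlier grades. None of these improves the rate.

**Theorem 2.2 (Lower bound for few grades).** *Let $N\ge2$, $n\ge d=\log N$, $m\ge0$ and $H\ge1$. There are a reward-free MDP and a class with $|\Pi|\le N$ such that, for every proper learner, some $\pi^\star\in\Pi$ and some deterministic rewards $r_h\in\{0,1\}$ give*
$$\mathbb P\left(J(\pi^\star)-J(\hat\pi)\ge \frac{c\,Hd}{\sqrt{n(m+d)}}\right)\ge\frac1{10},$$
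*where $c>0$ is an absolute constant. If $N\ge n^2$ or $d\le128$, this holds for every learner.*

### 2.3 Is Reweighted Behavior Cloning Enough?

The simplest way to use grades is to filter or reweight the demonstrations. *Weighted BC* maximizes $\sum_i\omega_i\log p_\pi(o^i)$ over $\Pi$. We allow arbitrary data-dependent weights $\omega_i\ge0$, not all zero, provided the ungraded demonstrations share a common weight.

**Proposition 2.1 (The rate of weighted BC).** *Let $1\le m\le n$.*

1. *Grade $m$ fixed demonstrations, give them weights $Y^i/R$, and give the rest weight zero. The regret is at most $R\log(N/\delta)/m$ with probability at least $1-\delta$.*
2. *If $N\ge n^2$ and $16\le d\le n$, there is an instance with $R=H$ on which every weighted BC rule has regret at least $\frac H{16}\min\{d/m,\sqrt{d/n}\}$ with probability at least $3/4$.*

Reweighting is thus optimal when every demonstration is graded. Otherwise, in the worst case, it does no better than discarding either the grades or the ungraded demonstrations. At $m=\sqrt{nd}$ its normalized regret is still $(d/n)^{1/2}$, while (1) achieves $(d/n)^{3/4}$.

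### 2.4 Proving Theorem 2.1: Why Clip?

Take $R=1$. After cloning, the expert is within squared Hellinger distance $\kappa\approx d/n$ of $\pi_0$. Value *differences* among policies this close can be estimated by importance weighting with variance $O(\kappa)$. This suggests an error of $\sqrt{\kappa d/m}=d/\sqrt{nm}$.

The obstacle is that one graded trajectory with a large likelihood ratio can dominate the estimate. This adds a term $d/m$, and it is the effect behind Proposition 2.1(2). Clipping at $\tau$ reduces that term to $\tau d/m$ and introduces a bias of order $\kappa/\tau$. The two balance at $\tau=\sqrt{m/n}$. For policies far from $\pi_0$ the estimate is less accurate, and the imitation term in (1) penalizes them by at least the additional error.

## 3 Horizon-Independent Fine-Tuning with Many Grades

When $m>n$, the grades must come from the learner's own rollouts. What matters now is how well the rollout policy covers trajectories that the expert produces but the demonstrations missed.

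### 3.1 The Plateau

We roll out a mixture in place of a single clone. Define
$$q_t(\pi)\propto\prod_{i<t}p_\pi(o^i),\qquad \bar q=\frac1n\sum_{t=1}^nq_t,\qquad L_\pi(o)=\frac{p_\pi(o)}{\sum_{\pi'}\bar q(\pi')p_{\pi'}(o)}.$$
Each of the $m$ graded episodes draws a policy from $\bar q$ and follows it throughout. With $\lambda=\frac12\sqrt{n/m}$, we output
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{j=1}^m\log\left(1+\lambda\frac{Y^j}{R}\big(L_\pi(\tilde o^j)-1\big)\right).\tag{2}
$$

**Theorem 3.1 (Regret on the plateau).** *If $m\ge n$, then with probability at least $1-\delta$,*
$$J(\pi^\star)-J(\hat\pi)\le \frac{40R\log N}{n\log(em/n)}+\frac{20R\log(3/\delta)}{n}.$$

Objective (2) is nearly unbiased on trajectories with $L_{\pi^\star}\lesssim1/\lambda$. The proof shows that the remaining trajectories have expert probability of order $d/(n\log(e/\lambda))$ at most. The mixture $\bar q$ does not depend on $\lambda$, so it has this coverage at whichever scale the budget requires.

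### 3.2 Beyond the Plateau

Once $m\ge nN$, each policy can be tested on events too rare to appear in the demonstrations. A union bound over $\Pi$ would now cost a logarithmic factor. We avoid it with a tournament in which only the matches on the expert's path need to be decided accurately.

Place the policies on the leaves of a complete binary tree with fewer than $2N$ leaves, repeating policies if necessary. For a node $v$, let $\Lambda_v$ be the largest log-likelihood among the leaves below it. For $s\ge1$, set
$$b_s=2s+\log(4/\delta),\qquad c_s=2(b_1+\dots+b_s),\qquad m_s=\left\lfloor\frac{2^sm}{4s^2N}\right\rfloor,$$
and let $c_0=0$. Each leaf is its own *champion*. At a node $v$ of height $s$, call a child's champion *eligible* if its log-likelihood is at least $\Lambda_v-c_s$.

- If only one champion is eligible, it advances.
- If both $\pi$ and $\pi'$ are eligible, run $m_s$ graded episodes, each following $\pi$ or $\pi'$ according to a fair coin. Advance $\pi$ if
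$$\sum_jY^j\,\frac{p_\pi(\tilde o^j)-p_{\pi'}(\tilde o^j)}{p_\pi(\tilde o^j)+p_{\pi'}(\tilde o^j)}\ge0,$$
and advance $\pi'$ otherwise.

The output $\hat\pi$ is the champion of the root.

**Theorem 3.2 (Regret beyond the plateau).** *If $m\ge5nN$, the tournament is well defined, uses at most $m$ grades, and with probability at least $1-\delta$ achieves*
$$J(\pi^\star)-J(\hat\pi)\lesssim R\log(4/\delta)\sqrt{\frac N{nm}}.$$

### 3.3 Optimality and Consequences for Fine-Tuning

**Theorem 3.3 (Lower bound for many grades).** *Let $N\ge2$, $m\ge n\ge d=\log N$ and $H\ge1$. There are a reward-free MDP and a class of at most $N$ deterministic policies such that, for every learner, some expert in the class and some deterministic rewards $r_h\in\{0,1\}$ give, with probability at least $1/10$,*
$$
J(\pi^\star)-J(\hat\pi)\ge cH\cdot\begin{cases}\dfrac{d}{n\log(em/n)},&m\le nN,\\[8pt] \sqrt{N/(nm)},&m\ge nN,\end{cases}
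$$
*where $c>0$ is an absolute constant.*

For a class with many parameters, $N$ is exponentially large and only the first case is relevant. In the worst case, reinforcement learning after cloning can then square the normalized cloning error and gain a further factor $\log(em/n)$, but no more. Any other progress requires more demonstrations or more structure.

## 4 Discussion

### 4.1 Misspecification and Improvement over the Expert

Theorem 2.1 does not assume realizability, and it compares $\hat\pi$ with every policy in $\Pi$. In particular, $\hat\pi$ outperforms the expert whenever some policy's advantage exceeds the right-hand side of the bound.

Under misspecification, one can take $\pi_0$ to be the $\rho$-estimator. Rohatgi et al. (2025) show that it satisfies $D_{\mathsf H}^2(\pi_0,\pi^\star)\lesssim\min_{\pi\in\Pi}D_{\mathsf H}^2(\pi,\pi^\star)+\log(N/\delta)/n$ with probability $1-\delta$. With $m=n$, the learner then matches the value of the closest policy in $\Pi$ up to an error that is quadratic in the Hellinger approximation error.

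### 4.2 Conclusion and Future Work

Demonstrations and grades multiply until the two budgets are equal. After that, in a large class, grades are almost useless in the worst case.

Three questions remain open. For improper learners with $m<n$ and $N<n^2$, our upper and lower bounds differ by a factor of up to $O(\log n)$. Our results are statistical, and we do not address the cost of optimizing (1) or (2). Finally, the plateau is a worst-case phenomenon, and it would be useful to know which properties of a policy class shorten it.

## A Additional Related Work

**Demonstrations with rewards.** Tiapkin et al. (2024) regularize toward a clone and pay a term proportional to its KL error. Theorem 2.1 has a similar structure, but needs neither a KL bound nor a model of the MDP. Setlur et al. (2025) separate fine-tuning with and without a verifier under assumptions on a reward class and a base policy. Simão et al. (2020) give tabular guarantees of order $1/\sqrt n$ for matching an unknown behavior policy.

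**Reward-weighted likelihood.** This method goes back to Dayan and Hinton (1997). Qin and Springenberg (2025) and Russo (2026) study its population behavior. Ma et al. (2019) combine a policy-improvement surrogate with an imitation regularizer, as (1) does, and prove a $1/\sqrt n$ bound for the weighted log-loss.

**Coverage and multiple responses.** Chen et al. (2025) identify the tail of the likelihood ratio as the quantity through which pre-training enables post-training. Theorem 3.1 builds on this idea. Joshi et al. (2025) obtain fast rates for optimal demonstrators. They and Chakraborty and Ma (2026) also study the gain from submitting $k$ answers at test time, which is logarithmic in $k$. Our learner is evaluated on a single rollout.

**Techniques.** Bounded likelihood-ratio statistics are the basis of $\rho$-estimation (Baraud et al., 2017). The averaged posterior is the progressive mixture (see Yang and Barron, 1999). Objective (2) is a centered form of logarithmic smoothing (Sakhi et al., 2024). Eldowa et al. (2024) show that similarity among policies reduces bandit regret. Knockout tournaments with growing match lengths are due to Feige et al. (1994); see also Falahatgar et al. (2017). The last construction in Appendix D.3 embeds the bandit instance of Auer et al. (2002).

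## B Technical Tools

In all upper bounds we rescale so that $R=1$ and write $g(o)=\mathbb E[Y\mid o]\in[0,1]$.

### B.1 Tail Bounds

The first lemma is standard (Zhang, 2006).

**Lemma B.1.** *For fixed $\pi$ and $b>0$, with probability at least $1-e^{-b}$,*
$$nD_{\mathsf H}^2(\pi,\pi^\star)\le\Lambda(\pi^\star)-\Lambda(\pi)+2b.$$
*Hence, if $\pi^\star\in\Pi$, log-loss BC satisfies $D_{\mathsf H}^2(\hat\pi,\pi^\star)\le2\log(N/\delta)/n$ with probability at least $1-\delta$.*

*Proof.* We have $\mathbb E\,e^{(\Lambda(\pi)-\Lambda(\pi^\star))/2}=(1-D_{\mathsf H}^2/2)^n\le e^{-nD_{\mathsf H}^2/2}$. Apply Markov's inequality, and then a union bound for the second claim. ∎

**Lemma B.2.** *Let $X_1,\dots,X_k$ be i.i.d. with $|X_i|\le b$, and let $0<\eta\le1/(2b)$. With probability at least $1-2e^{-\ell}$, the sample mean is within $\eta\,\mathbb EX_1^2+\ell/(\eta k)$ of $\mathbb EX_1$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\eta(X_1-\mathbb EX_1)}\le e^{\eta^2\mathbb EX_1^2}$. Apply Markov's inequality to the products. ∎

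### B.2 Information Theory

The triangular discrimination $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$ satisfies $\Delta\le2D_{\mathsf H}^2$. We also use $D_{\mathsf{TV}}\le D_{\mathsf H}$, Pinsker's inequality, and the following form of Fano's inequality.

**Lemma B.3.** *Let $P_1,\dots,P_M$ and $P_\varnothing$ be probability laws. Let $E_1,\dots,E_M$ be events of which at most $K<M$ can occur together. If $D_{\mathsf{KL}}(P_j\|P_\varnothing)\le I$ for all $j$, then*
$$\frac1M\sum_jP_j(E_j)\le\frac{I+\log2}{\log(M/K)}.$$

*Proof.* Let $\bar p$ and $\bar q\le K/M$ be the averages of $P_j(E_j)$ and $P_\varnothing(E_j)$. Data processing and convexity give $I\ge D_{\mathsf{KL}}(\mathrm{Ber}(\bar p)\|\mathrm{Ber}(\bar q))\ge\bar p\log(1/\bar q)-\log2$. ∎

### B.3 From One Step to $H$ Steps

A *one-step family* has finite context and action sets and a context law $\rho$. It has finitely many instances $j$, each with an expert $\pi^j$ and Bernoulli rewards of mean $g_j(z,a)$, drawn independently in each episode. Feedback is as in Section 1.1.

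**Lemma B.4.** *Suppose that, for uniformly random $j$, every learner has regret at least $\varepsilon>0$ with probability at least $1/5$. Then for every $H$ there are a reward-free MDP and a class of the same size with the following property. For every learner, some expert in the class and some deterministic rewards $r_h\in\{0,1\}$ give regret at least $H\varepsilon/2$ with probability at least $1/10$. The same implication holds for proper learners.*

*Proof.* The initial state is $(z,v)$, where $z\sim\rho$ and $v$ is uniform on $[U]$ for a large integer $U$. Action $a$ leads to the absorbing state $(z,v,a)$. Expert $j$ follows $\pi^j(\cdot\mid z)$ at the first step and a fixed action afterwards. Draw independent bits $T(z,v,a)\sim\mathrm{Ber}(g_j(z,a))$, and let every step of the episode pay $T(z,v,a_1)$.

A one-step learner can simulate any learner for this MDP exactly. It draws $v$ itself, forwards its own grade the first time a triple is graded, and repeats that value later. It outputs the average over $v$ of the first-step policy $\hat\pi_1(\cdot\mid z,v)$. This preserves properness.

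The regret in the MDP divided by $H$, minus the one-step regret, equals
$$\sum_{z,v,a}c(z,v,a)\big(T(z,v,a)-g_j(z,a)\big),\qquad c(z,v,a)=\frac{\rho(z)}U\big(\pi^j(a\mid z)-\hat\pi_1(a\mid z,v)\big).$$
Here $|c|\le1/U$ and $\sum|c|\le2$. Condition on $j$, the transcript and the output. The at most $m$ revealed entries contribute at most $m/U$ in absolute value. The other terms are independent and centered, with total variance at most $1/(2U)$. For large $U$, Chebyshev's inequality makes the difference at most $\varepsilon/2$ in absolute value with conditional probability at least $1/2$. Fixing a suitable pair $(j,T)$ completes the proof. ∎

## C Proofs from Section 2

### C.1 Proof of Theorem 2.1 and Corollary 2.1

Write $Q=\mathbb P^{\pi_0}$ and $\kappa=D_{\mathsf H}^2(\pi_0,\pi^\star)$. Fix $\pi\in\Pi$, and write $P=\mathbb P^\pi$, $u=u_\pi$ and $\Delta=\Delta(P,Q)$.

**Population identities.** We have $P-Q=u(P+Q)$, and therefore
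$$P-Q=2uQ+u^2(P+Q),\qquad \sum u^2(P+Q)=\Delta.$$
Summing the first identity against $1$ and against $g$ gives
$$
\mathbb E_Qu=-\Delta/2,\qquad \big|J(\pi)-J(\pi_0)-2\mathbb E_Q[gu]\big|\le\Delta.\tag{3}
$$
Also $\mathbb E_Qu^2\le\Delta$. Since $|u-[u]_\tau|=(|u|-\tau)_+\le u^2/(4\tau)$,
$$
\big|2\mathbb E_Q[gu]-2\mathbb E_Q[g[u]_\tau]\big|\le\Delta/(2\tau).\tag{4}
$$

**Change of measure.** Let $\nu\in\{\mathbb P^{\pi^\star},Q\}$, so that $D_{\mathsf H}^2(\nu,Q)\le\kappa$. Pointwise,
$$\nu-Q=2\sqrt Q(\sqrt\nu-\sqrt Q)+(\sqrt\nu-\sqrt Q)^2,\qquad \nu\le2Q+2(\sqrt\nu-\sqrt Q)^2.$$
For any $f$ with $|f|\le|u|$, Cauchy–Schwarz then gives
$$
|\mathbb E_\nu f-\mathbb E_Qf|\le2\sqrt{\Delta\kappa}+\kappa\le\Delta/8+9\kappa,\qquad \mathbb E_\nu u^2\le2\Delta+2\kappa.\tag{5}
$$

**Concentration.** Let $S(\pi)=\frac2m\sum_jY^j[u(\tilde o^j)]_\tau$ and $W(\pi)=\frac1n\sum_iu(o^i)$. Apply Lemma B.2 with $\eta=1/(2\tau)$ to the graded sample and with $\eta=1/16$ to the demonstrations. By a union bound, with probability at least $1-\delta$, for all $\pi\in\Pi$,
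$$|S-\mathbb ES|\le\frac{2(\Delta+\kappa)}\tau+\frac{4\tau\ell}m,\qquad |W-\mathbb EW|\le\frac{\Delta+\kappa}8+\frac{16\ell}n.$$
The two samples need not be independent of each other. Combining these bounds with (3)–(5) and $\tau\le1$,
$$
\big|S-(J(\pi)-J(\pi_0))\big|\le\frac{4\Delta+20\kappa}\tau+\frac{4\tau\ell}m,\qquad \Big|W+\frac\Delta2\Big|\le\frac\Delta4+10\kappa+\frac{16\ell}n.
$$

**Conclusion.** The objective in (1) is $F=S+16W/\tau$. Put $E=(180\kappa+256\ell/n)/\tau+4\tau\ell/m$. For all $\pi\in\Pi$, the last display gives
$$-\frac{16\Delta(\mathbb P^\pi,Q)}\tau-E\le F(\pi)-\big(J(\pi)-J(\pi_0)\big)\le E.$$
Since $F(\hat\pi)\ge F(\pi)$, we obtain $J(\pi)-J(\hat\pi)\le16\Delta(\mathbb P^\pi,Q)/\tau+2E$. Finally, $\Delta(\mathbb P^\pi,Q)\le2D_{\mathsf H}^2(\pi,\pi_0)\le4D_{\mathsf H}^2(\pi,\pi^\star)+4\kappa$. This proves the theorem.

For the corollary, apply (1) with $n'=\lfloor n/2\rfloor\ge n/3$ demonstrations, of which $m'=\min\{m,n'\}\ge m/3$ are graded, and with $\tau=\sqrt{m'/n'}$. Lemma B.1 on the other demonstrations gives $\kappa\lesssim\log(N/\delta)/n$ with probability $1-\delta/2$. Use the theorem with $\pi=\pi^\star$ and confidence parameter $\delta/2$. ∎

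### C.2 Proof of Theorem 2.2

By Lemma B.4, it suffices to construct one-step families. The actions are $\pm1$, and $f(z)$ denotes the mean action of the output policy at context $z$.

**Case $d\le128$.** There is one context and two instances $\theta=\pm1$. The expert's mean action is $\theta\alpha$ and the mean reward is $(1+\theta\gamma a)/2$, where
$$\alpha^2=\frac1{16n},\qquad \gamma^2=\frac1{16(m+1)}.$$
The regret is $\frac\gamma2(\alpha-\theta f)$.

For $0\le x\le1/2$, the KL divergence between $\mathrm{Ber}(\frac{1+x}2)$ and $\mathrm{Ber}(\frac{1-x}2)$ is at most $4x^2$. By the chain rule, the two transcript laws have divergence at most $4n\alpha^2+4m\gamma^2\le1/2$. Their total variation distance is therefore at most $1/2$. So $\theta f\le0$ with probability at least $1/4$, and on this event the regret is at least $1/(32\sqrt{n(m+1)})$. This is of the required order because $d\asymp1$.

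**Case $d>128$.** Let $k=\lfloor\log_2N\rfloor$. Contexts $z$ are uniform on $\{0,1\}^k$. For $j\in\{0,1\}^k$, let $\chi_j(z)=(-1)^{\langle j,z\rangle}$ and
$$\pi^j(a\mid z)=\frac{1+\alpha a\chi_j(z)}2,\qquad g_j(z,a)=\frac{1+\gamma a\chi_j(z)}2,$$
where
$$\alpha^2=\frac d{32n},\qquad\gamma^2=\frac d{32(m+d)}.$$
The regret in instance $j$ is $\frac\gamma2(\alpha-\mathbb E[f\chi_j])$.

Let $E_j=\{\mathbb E[f\chi_j]>\alpha/2\}$. For a proper learner, at most one $E_j$ occurs, by orthogonality. For any learner, Parseval's identity shows that at most $4/\alpha^2=128n/d\le n$ occur, and $n\le\sqrt N$ when $N\ge n^2$. In both cases Lemma B.3 applies with $\log(M/K)\ge d/2-1$.

Let $P_\varnothing$ be the transcript law when $\alpha=\gamma=0$. Given the past, each expert action contributes at most $\alpha^2$ to $D_{\mathsf{KL}}(P_j\|P_\varnothing)$ and each grade at most $\gamma^2$. This holds however the queries were chosen. The total is at most $d/16$, so
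$$2^{-k}\sum_jP_j(E_j)\le\frac{d/16+\log2}{d/2-1}\le\frac14.$$
Outside $E_j$, the regret is at least $\alpha\gamma/4=d/(128\sqrt{n(m+d)})$. ∎

### C.3 Proof of Proposition 2.1

**Part 1.** Take $R=1$ and use the convention $0^0=1$. Fix $\pi$ with regret $\Gamma>0$. Since $x^y\le1+y(x-1)$ for $x\ge0$ and $y\in[0,1]$,
$$\mathbb E^{\pi^\star}\big[(p_\pi/p_{\pi^\star})^Y\big]\le1+\mathbb E^{\pi^\star}\big[Y(p_\pi/p_{\pi^\star}-1)\big]\le1-\Gamma.$$
By Markov's inequality, $\pi$ scores at least as well as $\pi^\star$ with probability at most $e^{-m\Gamma}$. A union bound proves the claim.

**Part 2.** Let $K=N-1$ and $\epsilon=\frac18\min\{d/m,\sqrt{d/n}\}$. The first action is a pair $(j,b)\in[K]\times\{\pm1\}$, and every step of the episode pays $(1+b)/2$. All policies agree after the first step. The expert is uniform. For $k\in[K]$, the policy $\pi^k$ has likelihood ratio
$$\frac{p_{\pi^k}}{p_{\pi^\star}}(j,b)=\Big(1-\frac1n+\frac Kn\mathbf 1\{j=k\}\Big)(1-\epsilon b).$$
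Each $\pi^k$ has regret $H\epsilon/2$.

Normalize the largest weight to $1$, and let $k$ be the index $j$ of a demonstration with that weight. By Chebyshev's inequality, $|\sum_ib_i|\le2\sqrt n$ with probability at least $3/4$. The ungraded demonstrations share a weight, so on this event $\sum_i\omega_ib_i\le2\sqrt n+m$.

Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the score of $\pi^k$ exceeds that of $\pi^\star$ by at least
$$\log\frac Kn+n\log\Big(1-\frac1n\Big)-\epsilon(m+2\sqrt n)-\epsilon^2n\ \ge\ \frac d2-3-\frac d8-\frac{\sqrt d}4-\frac d{64}.$$
This is positive for $d\ge16$, so $\pi^\star$ is not a maximizer. ∎

## D Proofs from Section 3

### D.1 Proof of Theorem 3.1

Let $\beta=1/(2\log(1+1/\lambda))$. Since $\lambda\le1/2$, we have $\lambda/2\le\beta\le1/2$. For $\xi\ge-1$, define
$$A(\xi)=\frac{\lambda\xi^2}{1+\lambda\xi},\qquad B(\xi)=\beta+(1-\beta)(1+\xi)-(1+\xi)^{1-\beta}.$$
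The function $A$ controls the bias of (2), and $B$ generates a divergence that the demonstrations control.

**Lemma D.1.** *$A\le16B$ on $[-1,\infty)$.*

*Proof.* Both functions and their first derivatives vanish at $0$.

On $(-1,0]$, we have $B''\ge\beta/2$. Hence $B\ge\beta\xi^2/4\ge\lambda\xi^2/8$ on $[-1,0]$, while $A\le2\lambda\xi^2$.

On $[0,\infty)$, we have $A'=1-(1+\lambda\xi)^{-2}\le2\min\{\lambda\xi,1\}$. The derivative $B'=(1-\beta)(1-(1+\xi)^{-\beta})$ is concave and increasing, and $B'(1/\lambda)=(1-\beta)(1-e^{-1/2})\ge1/8$. Hence $B'\ge\frac18\min\{\lambda\xi,1\}\ge A'/16$. Integrate from $0$. ∎

Write $P^\star=\mathbb P^{\pi^\star}$, $Q_t=\sum_\pi q_t(\pi)\mathbb P^\pi$, $Q=\frac1n\sum_tQ_t$ and $\ell=\log(3/\delta)$. Since $q_1$ is uniform, $Q$ dominates every $\mathbb P^\pi$, and $L_\pi=\mathbb P^\pi/Q$.

**Coverage from demonstrations.** Let $h(Q')=1-\sum_oQ'(o)^\beta P^\star(o)^{1-\beta}$. This is convex in $Q'$, and $h(Q)=\mathbb E_QB(L_{\pi^\star}-1)$.

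Given the past, $(Q_t(o^t)/P^\star(o^t))^\beta$ has mean $1-h(Q_t)\le e^{-h(Q_t)}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_th(Q_t)\le\beta\sum_t\log\frac{P^\star(o^t)}{Q_t(o^t)}+\ell.$$
Bayes' rule gives $\prod_tQ_t(o^t)=|\Pi|^{-1}\sum_\pi\prod_t\mathbb P^\pi(o^t)\ge N^{-1}\prod_tP^\star(o^t)$. Convexity and Lemma D.1 now yield
$$
\mathbb E_QA(L_{\pi^\star}-1)\le16h(Q)\le\frac{16(\beta d+\ell)}n.\tag{6}
$$

**Selection from grades.** Condition on the demonstrations, and let $Z_\pi=\lambda Y(L_\pi-1)\ge-1/2$. Then $\mathbb EZ_\pi=\lambda(J(\pi)-J_Q)$, where $J_Q=\mathbb E_Qg$.

We have $\mathbb E[1+Z_\pi]\le e^{\mathbb EZ_\pi}$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$, for all $\pi\in\Pi$,
$$\sum_j\log(1+Z_\pi^j)\le m\lambda(J(\pi)-J_Q)+d+\ell.$$

For the expert, use $\frac1{1+z}=1-z+\frac{z^2}{1+z}$. The function $z^2/(1+z)$ increases as $z$ moves away from $0$ in either direction, and $Y\in[0,1]$. So $Z_{\pi^\star}^2/(1+Z_{\pi^\star})\le\lambda A(L_{\pi^\star}-1)$. Applying Markov's inequality to $\prod_j(1+Z_{\pi^\star}^j)^{-1}$ gives, with probability at least $1-\delta/3$,
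$$\sum_j\log(1+Z^j_{\pi^\star})\ge m\lambda\big(J(\pi^\star)-J_Q-\mathbb E_QA(L_{\pi^\star}-1)\big)-\ell.$$

Since $\hat\pi$ maximizes (2), these two bounds and (6) give
$$J(\pi^\star)-J(\hat\pi)\le\frac{16(\beta d+\ell)}n+\frac{d+2\ell}{\lambda m}.$$

Put $y=\sqrt{m/n}\ge1$. Then $16\beta\le8/\log(1+y)$. Also $1/(\lambda m)=2/(ny)$, which is at most both $2/n$ and $2/(n\log(1+y))$. The regret is therefore at most $10d/(n\log(1+y))+20\ell/n$. Finally, $(1+y)^4\ge ey^2$ gives $\log(1+y)\ge\frac14\log(em/n)$. ∎

### D.2 Proof of Theorem 3.2

**Feasibility.** By induction, the champion of a node $v$ of height $s$ has log-likelihood at least $\Lambda_v-c_s$. The champion of a child that attains $\Lambda_v$ is therefore always eligible.

There are fewer than $2N/2^s$ nodes of height $s$, so the number of grades is at most $\sum_sm/(2s^2)\le m$. Since $2^s/s^2\ge8/9$ and $m\ge5N$, the quantity rounded down in $m_s$ is at least $1$. Hence $m_s\ge2^sm/(8s^2N)$.

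**The expert's path.** Fix a leaf holding $\pi^\star$. Let $v_s$ be its ancestor of height $s$, and let $\pi^{(s)}$ be the champion of $v_s$, so that $\pi^{(0)}=\pi^\star$.

We have $\sum_{s\ge1}2^se^{-b_s}\le\delta/4$. By Lemma B.1, with probability at least $1-\delta/4$, for every $s\ge1$ and every $\pi$ below $v_s$,
$$
nD_{\mathsf H}^2(\pi,\pi^\star)\le\Lambda(\pi^\star)-\Lambda(\pi)+2b_s.\tag{7}
$$
Assume this event. It implies $\Lambda_{v_s}\le\Lambda(\pi^\star)+2b_s$, so
$$\Lambda(\pi^{(s-1)})\ge\Lambda(\pi^\star)-c_{s-1}\ge\Lambda_{v_s}-c_s.$$
Thus $\pi^{(s-1)}$ is eligible at $v_s$, and it can only be replaced by losing a match.

Any eligible $\pi$ at $v_s$ has $\Lambda(\pi)\ge\Lambda(\pi^\star)-c_s$. By (7), it satisfies $D_{\mathsf H}^2(\pi,\pi^\star)\le2c_s/n$. Two eligible policies $\pi,\pi'$ therefore satisfy $D_{\mathsf H}^2(\pi,\pi')\le8c_s/n$.

**The loss in one match.** Condition on the two contestants. Under $(\mathbb P^\pi+\mathbb P^{\pi'})/2$, the summand $X$ of the match statistic satisfies
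$$|X|\le1,\qquad\mathbb EX=\tfrac12\big(J(\pi)-J(\pi')\big),\qquad\mathbb EX^2\le\tfrac12\Delta(\mathbb P^\pi,\mathbb P^{\pi'})\le\frac{8c_s}n.$$
Apply Lemma B.2 with $\ell=b_s$ and $\eta_s=2^{-1-s/2}\sqrt{nN/m}\le1/2$. With probability at least $1-2e^{-b_s}$,
$$J(\pi^{(s-1)})-J(\pi^{(s)})\le2\left(\frac{8\eta_sc_s}n+\frac{b_s}{\eta_sm_s}\right)\le(8c_s+32s^2b_s)\,2^{-s/2}\sqrt{\frac N{nm}}.$$

These failure probabilities sum to at most $\delta/2$. Since $c_s\le2sb_s$ and $\sum_ss^2b_s2^{-s/2}\lesssim\log(4/\delta)$, summing over $s$ proves the theorem. ∎

### D.3 Proof of Theorem 3.3

We give two one-step families and apply Lemma B.4. In both, the context is *null* with probability $1-p$. On the null context, all experts agree and all rewards are zero.

**First family, for $N\ge2^{16}(m/n)^4$.** Let $K$ be the least power of two with $K\ge128(m/n)^2$. Then $K\le256(m/n)^2$, so $k=\lfloor d/\log K\rfloor\ge2$. Set $p=(k-1)/(5n)\le1$.

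Non-null contexts $z$ are uniform on $\mathbb F_K^k$, and actions are elements of $\mathbb F_K$. Expert $j\in\mathbb F_K^k$ plays $\langle j,z\rangle$. This action pays $1$ and all others pay $0$. Draw $j$ uniformly. The feedback is deterministic given $j$, so the posterior is always uniform on the set $V$ of consistent indices.

Let $\nu_z(a)$ be the fraction of $j\in V$ with $\langle j,z\rangle=a$. Two distinct indices agree on a uniform $z$ with probability $1/K$. So whenever $|V|\ge K$,
$$
\mathbb E_z\max_a\nu_z(a)\le\Big(\mathbb E_z\sum_a\nu_z(a)^2\Big)^{1/2}\le\sqrt{\frac1{|V|}+\frac1K}\le q:=\sqrt{\frac2K}\le\frac n{8m}.\tag{8}
$$

The expected decrease of $\log|V|$ in an episode equals the conditional entropy of its feedback.

- For an expert episode, this is at most $p\log K$. Grading that episode later reveals nothing more.
- For a fresh graded episode begun with $|V|\ge K$, the reward on a non-null context equals $1$ with probability at most $q\le1/8$, by (8). By concavity of the binary entropy, the expected decrease is at most $pq\log(e/q)\le pq\log K$.

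Stop when $|V|$ first drops below $K$. The total expected decrease up to that time is at most
$$p(n+mq)\log K\le\tfrac9{40}(k-1)\log K.$$
Dropping below $K$ requires a decrease of more than $(k-1)\log K$, so it has probability at most $1/4$.

If $|V|\ge K$ at the end, then by (8) the output's success rate on non-null contexts has posterior mean at most $1/8$. It reaches $1/2$ with posterior probability at most $1/4$. Hence the regret is at least $p/2$ with probability at least $1/2$. Finally, $k-1\ge d/(3\log K)$ and $\log K\le6\log(em/n)$, so
$$p\ge\frac d{90\,n\log(em/n)}.$$

**Second family, for any $N\ge2$.** There is one non-null context, with probability $p=1/(20n)$, and there are $N$ actions. In instance $j$, the expert plays $j$ there. Action $j$ has mean reward $\frac12+\gamma$ and the others have mean $\frac12$, where
$$\gamma=\min\Big\{\frac14,\sqrt{\frac N{32pm}}\Big\}.$$

With probability at least $19/20$, independently of $j$, all expert episodes are null. Condition on this event. Let $P_j$ be the resulting transcript law, and let $P_\varnothing$ be the law when $\gamma=0$.

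Let $M_j$ count the graded plays of action $j$ on the non-null context. Then $\sum_j\mathbb E_\varnothing M_j\le pm$, and the chain rule gives $D_{\mathsf{KL}}(P_\varnothing\|P_j)\le4\gamma^2\,\mathbb E_\varnothing M_j$. The average divergence is thus at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

At most one action receives probability greater than $1/2$ from the output. So action $j$ does so with probability at most $1/N+1/4\le3/4$, on average over $j$. With unconditional probability at least $\frac{19}{20}\cdot\frac14\ge\frac15$, the regret is therefore at least
$$\frac{p\gamma}2\gtrsim\min\Big\{\frac1n,\sqrt{\frac N{nm}}\Big\}.$$

**Combining the families.** The second family proves the case $m\ge nN$. For $m\le nN$, use the first family if $N\ge2^{16}(m/n)^4$. Otherwise $d\lesssim\log(em/n)$, so the claimed rate is $O(1/n)$, and the second family proves it. ∎

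## E Proof of Theorem 1.1

Take $\delta=0.01$, so that $\log(N/\delta)\lesssim d$. All of the following learners are proper.

- For $m\le d$, use log-loss BC. Its regret is at most $R\,D_{\mathsf H}(\hat\pi,\pi^\star)$, and Lemma B.1 applies.
- For $d\le m\le n$, use Corollary 2.1. If $n=1$, the trivial bound $R$ suffices.
- For $n\le m\le5nN$, use Theorem 3.1. In this range $1/n\lesssim d/(n\log(em/n))$. For $nN\le m\le5nN$, the third and fourth expressions in the theorem are both of order $1/n$.
- For $m\ge5nN$, use Theorem 3.2.

The matching lower bounds are Theorem 2.2 for $m\le n$ and Theorem 3.3 for $m\ge n$, with rewards multiplied by $R/H$. They apply to unrestricted learners when $N\ge n^2$ or $m\ge n$, respectively. ∎
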